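\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}\newtheorem{rem}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Optimal single-site samplers for the 1-D Ising model]{The optimal convergence rate of single-site samplers for the generalized 1-D Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60J22, Secondary: 60K35, 82C20.}
\keywords{Markov chain Monte Carlo, non-reversible chain, dynamical exponent, Potts model.}

\begin{abstract}
We consider the one-dimensional Ising model with $N$ states at low temperature $T$, where the correlation length has order $\xi=e^{2/T}$. We study samplers which update one randomly chosen site at a time by a translation-invariant rule of bounded range. They use no auxiliary variables and need not be reversible. For three states and $n\ge\xi^2$ sites, the best relaxation time depends on the color symmetry imposed on the rule. Counted in sweeps, it has order $\xi^2$ if the symmetry group contains a transposition, $\xi^{3/2}$ for the rotation group, and $\xi$ if no symmetry is imposed. For every $N\ge3$, an explicit nearest-neighbor rule contracts relative entropy in $O(\xi)$ sweeps, uniformly in $n$. For $N=2$ and $n\geq \xi^2$, no rule in our class beats the order $\xi^2$.
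\end{abstract}
\maketitle

\section*{Introduction}

The one-dimensional Ising model with $N$ states, also called the Potts chain, is the following measure on $\chi=\{0,\dots,N-1\}^n$:
$$\pi(x)=\frac1{Z_T}\exp\Big\{\frac1T\sum_{i=2}^{n}\big(\one_{\{x_{i-1}=x_i\}}-\one_{\{x_{i-1}\ne x_i\}}\big)\Big\}.$$
We say that $x$ has a \emph{wall} $(a|b)$ at position $i$ if $x_{i-1}=a\neq b=x_i$. Each wall has weight $\eps=e^{-2/T}$. At low temperature the \emph{domains} between the walls have length of order $\xi=1/\eps$.

By a \emph{sampler} we mean a continuous-time Markov chain on $\chi$ which leaves $\pi$ invariant and in which site $i$ takes the color $d\ne x_i$ at rate $r_i(x,d)$, with $\sum_d r_i(x,d)\le1$. One unit of time thus corresponds to a sweep of $n$ updates at random sites. The sampler has \emph{range} $R$ if $r_i$ depends only on the colors within distance $R$ of $i$, through the same rule for all $R<i\le n-R$. The rates may depend on $T$ and $n$. If $G$ is a group of permutations of the colors, the sampler is \emph{$G$-invariant} when $r_i(gx,gd)=r_i(x,d)$ for all $g\in G$. We write $P_t$ for the semigroup and measure convergence by the relaxation time
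$$\tau=\inf\big\{t:\ \|P_tf\|\le\tfrac12\|f\|\ \text{ whenever }\pi(f)=0\big\},$$
where $\|\cdot\|$ is the norm of $L^2(\pi)$. For a reversible sampler, $\tau$ is $\log2$ divided by the spectral gap.

The standard example is the Gibbs sampler. Shiu and Chen (see \cite{SC}) bounded its spectral gap for two states by the path method of Diaconis and Stroock (see \cite{DS}). Helali (see \cite{H}) extended their bound to three and more states. In our units it reads as follows.

\begin{theo}[Helali 2018]
The Gibbs sampler satisfies $\tau\le n(N-1+\xi^2)/N$.
\end{theo}

The factor $\xi^2$ is the time a wall needs to diffuse across a domain, and it is the same for all $N$. In this paper we ask for the best power of $\xi$ that any sampler of bounded range can reach. For this question the step from two states to three matters. With two states the exponent $2$ cannot be improved. With three states the optimal exponent is $2$, $3/2$ or $1$, according to the symmetry of the sampler (see Theorem 2). The exponent $1$ is reached for every $N\ge3$ (see Theorem 3). Section 2 compares these results with the literature, and Section 3 contains the proofs.

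\section{Main result}

\subsection{Selection of rates}
We give each wall $(a|b)$ a speed $w(a,b)>0$. We put $w(a,a)=0$, normalize so that $\sum_{a,b}w(a,b)=1/2$, and assume
\begin{equation}\tag{W1}
\sum_b w(a,b)=\sum_b w(b,a)\qquad\text{for all }a.
\end{equation}
Let $K(a,b)=1$ if $a=b$ and $K(a,b)=\eps$ otherwise. The \emph{one-sided sampler} with speeds $w$ has the rates
\begin{equation}\label{rates}
r_i(x,d)=\eps\, w(d,x_i)\,\frac{K(x_{i-1},d)}{K(x_{i-1},x_i)},
\end{equation}
where the fraction is omitted for $i=1$. It has range $1$, and it preserves $\pi$ by Lemma \ref{inv} below. If $(x_{i-1},x_i)=(a,b)$, there are three kinds of transitions at $i$:
\begin{itemize}
\item a \emph{copy} ($d=a\ne b$), at rate $w(a,b)$, which moves the wall one step to the right, where it may collide with another wall;
\item a \emph{split} ($a,b,d$ distinct), at rate $\eps w(d,b)$;
\item a \emph{nucleation} ($a=b\neq d$), at rate $\eps^2w(d,b)$.
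\end{itemize}

We use three choices of speeds. \emph{Constant} speeds give a sampler invariant under all permutations. For $N=3$, the \emph{cyclic} speeds
$$w(a,a+1)=v_+=1/9,\qquad w(a,a-1)=v_-=1/18\qquad(a \bmod 3)$$
give a sampler invariant under rotations. For $N\geq3$, we call the speeds \emph{ballistic} if they satisfy (W1) and
\begin{gather}
w(a,b)\ne w(b,d)\quad\text{whenever }a\ne b\text{ and }b\ne d,\tag{W2}\\
\begin{gathered}
w(0,a)>w(a,b)\quad\text{whenever }a\ne0,\ b\neq a\text{ and }(a,b)\ne(1,0),\\
w(1,2)<\min\{w(2,0),w(2,1)\}.
\end{gathered}\tag{W3}
\end{gather}
For three states one can take
$$\big(w(a,b)\big)_{a,b=0,1,2}=\frac1{38}\begin{pmatrix}0&4&4\\5&0&1\\3&2&0\end{pmatrix}.$$
For general $N\ge3$ and distinct $a,b\ne0$, take, before normalization,
$$w(a,b)=a+N^2\one_{\{b=1\}},\qquad w(0,a)=3N^2,\qquad w(a,0)=3N^2-e_a,$$
where $e_a=\sum_{b\ne0}(w(a,b)-w(b,a))$. Then (W1) holds by construction. For $a\ge2$ we have $e_a=N^2+(N-1)(a-N/2)\in(N^2/2,3N^2/2)$, and therefore $e_1<0$. In increasing order we thus find the speeds not involving $0$, the speeds $w(a,0)$ with $a\ge2$, the speeds $w(0,a)$, and $w(1,0)$. Conditions (W2) and (W3) follow.

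\subsection{The optimal rate for three states}
The next theorem covers all subgroups of the permutation group of three colors.

\begin{theo}\label{three}
Let $N=3$ and $R\ge1$. Let $\tau_G$ be the infimum of $\tau$ over all $G$-invariant samplers of range $R$. There are $c,C,T_0>0$, depending only on $R$, such that for $T\le T_0$ and $n\ge\xi^2$,
$$c\,\xi^{z(G)}\le\tau_G\le C\,\xi^{z(G)},\qquad
z(G)=\begin{cases}1&\text{if $G$ is trivial,}\\ 3/2&\text{if $G$ is the rotation group,}\\ 2&\text{if $G$ contains a transposition.}\end{cases}$$
The upper bounds hold for every $n$. They are achieved by the one-sided samplers with the ballistic speeds displayed above, with cyclic speeds and with constant speeds, respectively.
\end{theo}

\subsection{The optimal rate for $N$ states}
We write $H(\nu|\pi)$ for the relative entropy.

\begin{theo}\label{many}
The following statements hold for $T\le T_0$. The constants $c,C,T_0>0$ depend only on $N$ and $w$ in {\rm(i)} and {\rm(ii)}, and only on $N$ and $R$ in {\rm(iii)}.
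\begin{enumerate}
\item[(i)] Let $N\ge3$. For all $n$, $t$ and $\nu$, the one-sided sampler with ballistic speeds satisfies
$$H(\nu P_t|\pi)\le2e^{-ct/\xi}H(\nu|\pi).$$
In particular $\tau\le C\xi$, and $\|P_t(x,\cdot)-\pi\|_{var}^2\le n(2/T+\log N)e^{-ct/\xi}$ for all $x$.
\item[(ii)] Every one-sided sampler satisfies $\tau\le C\xi^2$ for all $n$.
\item[(iii)] Let $n\ge\xi^2$. Every sampler of range $R$ satisfies $\tau\ge c\xi$. If it is invariant under all permutations which fix the color $0$, then $\tau\ge c\xi^2$.
\end{enumerate}
\end{theo}

The symmetry assumption in (iii) is empty for $N=2$. This gives the following corollary.

\begin{cor}
Fix $N$ and $R\geq1$. For small $T$ and $n\ge\xi^2$, the smallest relaxation time of a sampler of range $R$ has order $e^{4/T}$ if $N=2$ and order $e^{2/T}$ if $N\ge3$.
\end{cor}

\section{Discussion}

The bound of Theorem 3(i) is smaller than that of Theorem 1 by a factor of order $n\xi$. By Theorem 3(iii), the factor $\xi$ cannot be gained through a better analysis of the Gibbs sampler.

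The exponent $2$ goes back to Glauber (see \cite{Gl}), and its explanation by diffusing walls to Cordery, Sarker and Tobochnik (see \cite{CST}). Masaoka, Soejima and Watanabe (see \cite{MSW}) prove $z\ge2$ for local reversible dynamics of critical systems. For $N=2$, the rates (\ref{rates}) are those of the directed Ising chain of K\"unsch and Godr\`eche (see \cite{Ku} and \cite{Go}), in which all walls drift at the same speed.

The usual way to avoid diffusion is to add auxiliary variables, as in Diaconis, Holmes and Neal (see \cite{DHN}, and \cite{EL} for recent theory). Sakai and Hukushima (see \cite{SH}) study the magnetization of the Ising chain with one global auxiliary spin. Kapfer and Krauth (see \cite{KK}) study irreversible chains for hard spheres on a line. Suwa (see \cite{Su}) reports numerical gains from lifting for Ising and Potts chains. The samplers (\ref{rates}) stay on $\chi$, and the two colors next to a wall serve as its velocity. We know of no earlier proof that such a sampler lowers the exponent for this model, and of no earlier classification by symmetry.

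Here is the intuition for the exponent $3/2$. Under rotation symmetry, the two walls produced by a split have the same speed, so they usually merge again. A wall splits at rate $\xi^{-1}$. Its offspring avoid each other until a third wall arrives with probability about $\xi^{-1/2}$. The winding number of the colors therefore relaxes at rate $\xi^{-3/2}$.

Several tools in the proofs are borrowed. The form of (\ref{rates}) comes from the construction with commuting kernels of Diaconis and Fill and of Borodin and Ferrari (see \cite{DF} and \cite{BF}). Lemma \ref{fact} is a block factorization in the spirit of Marton and of Caputo and Parisi (see \cite{Ma} and \cite{CP}). Lemma \ref{fb} is a weighted form of the Lyons--Zheng decomposition (see \cite{LZ}). The passage from local couplings to entropy contraction follows ideas of Polyanskiy and Wu (see \cite{PW}).

\begin{rem}
The measure $\pi$ can be sampled directly from left to right, so our results concern the limits of local dynamics. The lower bounds do not cover systematic scans, block updates or auxiliary variables. The constants are not explicit. For $N\ge4$ we do not classify all symmetry groups.
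\end{rem}

\section{Proofs of the main results}

Throughout, $T$ is small, $\ell=\lceil\xi\rceil$, and $o(1)$ refers to $T\to0$. The constants $c,C$ do not depend on $T$ or $n$. Let $x^{i,d}$ be $x$ with site $i$ recolored $d$, and let $\nabla_{i,d}f(x)=f(x^{i,d})-f(x)$. We put
$$\cE_I(f)=\frac12\sum_{i\in I}\sum_d\pi\big(r_i(\cdot,d)(\nabla_{i,d}f)^2\big),$$
and omit $I$ when it is the set of all sites. With or without reversibility, $\frac{d}{dt}\|P_tf\|^2=-2\cE(P_tf)$.

\subsection{Preliminaries}

\begin{lem}\label{inv}
The rates {\rm(\ref{rates})} preserve $\pi$. For functions $f,g$ of $x_1,\dots,x_n$, the stationary expectation $\E[g(X(0))f(X(t))]$ does not change if $\{1,\dots,n\}$ is replaced by a larger interval.
\end{lem}

\begin{proof}
The reversed rates are
$$r_i^*(x,d):=\frac{\pi(x^{i,d})}{\pi(x)}\,r_i(x^{i,d},x_i)=\eps\, w(x_i,d)\frac{K(d,x_{i+1})}{K(x_i,x_{i+1})},$$
without the last fraction for $i=n$. Invariance means $\sum_{i,d}(r_i^*-r_i)(x,d)=0$. Let $S(a)$ be the common value in (W1). If $(x_i,x_{i+1})=(a,b)$, then
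$$\sum_d r_i^*(x,d)-\sum_d r_{i+1}(x,d)=\frac{\eps\,(wK-Kw)(a,b)}{K(a,b)}=\eps\big(S(a)-S(b)\big).$$
These terms add up to $\eps(S(x_1)-S(x_n))$. They cancel $\sum_d(r_n^*-r_1)(x,d)=\eps(S(x_n)-S(x_1))$.

Sites added on the right do not influence the forward dynamics. Sites added on the left do not influence the reversed dynamics. This gives the second claim.
\end{proof}

Letting the interval grow, we see that it suffices to prove the upper bounds for the one-sided sampler on $\Z$ (see \cite{Li} for its construction). There $\pi$ is the stationary Markov chain with transition matrix proportional to $K$. \emph{All upper bounds below are proved on $\Z$.}

We realize this process with one Poisson clock for each site $i$ and each triple $(x_{i-1},x_i,d)$. The total clock rate at a site is at most $2/3$. Influence travels only to the right. With probability $1-o(1)$ it travels fewer than $\ell$ sites from a given point in time $\ell$. We call this the \emph{light cone bound}.

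The evolution in an interval $\Lambda$ is determined by its initial colors, its clocks, and the trajectory of the site to its left, which we call the \emph{input}. The \emph{output} of $\Lambda$ at time $t$ consists of the colors in $\Lambda$ at time $t$ and the trajectory of its last site on $[0,t]$.

Let $\nu$ have a bounded density with respect to $\pi$. For functions $U,V$ of the initial state and the clocks, $D(U|V)$ denotes the conditional relative entropy of $U$ given $V$, between the initial laws $\nu$ and $\pi$. By convexity,
\begin{equation}\label{mono}
D(U|V)\le D(U|V,V')\quad\text{if $U$ and $V'$ are independent given $V$ under $\pi$.}
\end{equation}
Fix a large integer $L_0\ge10$, depending only on $N$. Let $k=L_0\ell$ and $B_j=((j-1)k,(j+1)k)$. We write $\Var_B$ for the variance given the colors outside $B$.

\begin{lem}\label{fact}
Let $\beta_j=D(x_{B_j}\mid x_{\le(j-1)k},\,x_{(j+1)k})$. Then $H(\nu|\pi)\le C\sum_j\beta_j$. Moreover, $\Var f\le C\sum_j\pi(\Var_{B_j}f)$ for bounded $f$.
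\end{lem}

\begin{proof}
Put $V_j=x_{\le jk}$, $y_j=x_{jk}$ and $\alpha_j=D(V_j|V_{j-1})$. The left tail of $\pi$ is trivial, so $H(\nu|\pi)=\sum_j\alpha_j$. By the chain rule and (\ref{mono}), $\alpha_j\le D(y_j|V_{j-1})+\beta_j$.

Let $Q$ be the law of $y_j$ given $y_{j-1},y_{j+1}$ under $\pi$, and let $Q_0$ be the uniform law. The nontrivial eigenvalue of the transition matrix lies in $[0,1-\eps]$. Hence $Q-Q_0=O(e^{-L_0})$. We have
\begin{align*}
(\nu-\pi)(y_j\in\cdot\,|V_{j-1})={}&\nu\big[\nu(y_j\in\cdot\,|V_{j-1},y_{j+1})-Q\ \big|\ V_{j-1}\big]\\
&+\sum_{y_{j+1}}(\nu-\pi)(y_{j+1}|V_{j-1})\,(Q-Q_0).
\end{align*}
The probabilities $\pi(y_j|V_{j-1})$ are bounded below. So the relative entropy with respect to them is at most a constant times the squared variation distance. Pinsker's inequality applied to both terms gives
$$D(y_j|V_{j-1})\le C\beta_j+Ce^{-2L_0}D(y_{j+1}|V_{j-1})\le C\beta_j+Ce^{-2L_0}(\alpha_j+\alpha_{j+1}),$$
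with $C$ independent of $L_0$. Summing over $j$ proves the first claim for large $L_0$. For the second, use $\beta_j\le D(x_{B_j}|x_{B_j^c})$ and let $s\to0$ in $\nu=(1+s(f-\pi(f)))\pi$.
\end{proof}

\begin{lem}\label{cell}
For a one-sided sampler and an interval $I=(0,\lambda)$ with $\lambda=O(\ell)$, we have $\pi(\Var_If)\le C\lambda^2\cE_I(f)$.
\end{lem}

\begin{proof}
Give the sites $1,\dots,\lambda-1$ the color $x_0$, one after the other. This path has fewer than $\lambda$ steps, and its endpoint does not depend on $x_I$. Each nontrivial step is a copy, whose rate is bounded below. Consider the configurations whose path makes a nontrivial step at site $j$ from a given $z$. Their total mass, relative to that of $z$, is $K^j(z_0,z_j)/\eps\le Cj$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

The lower bounds concern an arbitrary sampler of range $R$ on $\chi$, run in equilibrium. Let $\Delta$ be the change in the number of walls in a transition. The flux into any pattern on $[i-R,i+R]$ equals the flux out of it, which is at most $2R+1$ times its probability. It follows that, for $R<i\le n-R$,
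\begin{equation}\label{small}
r_i(x,d),\ r_i^*(x,d)\le(2R+1)\min\{1,\eps^{\Delta}\}.
\end{equation}
Give a transition the weight $\omega=1$, $1/2$ or $0$ according as $\Delta>0$, $\Delta=0$ or $\Delta<0$. Put
$$\cA f(x)=\sum_{i,d}\omega\,\big(r_i(x,d)-r^*_i(x,d)\big)\nabla_{i,d}f(x).$$

\begin{lem}\label{fb}
We have $\pi(\cA f)=0$. If $f_s$ is smooth in $s$, then
$$\E|f_t(X(t))-f_0(X(0))|\le C\Big(\int_0^t\cE(f_s)\,ds\Big)^{1/2}+\int_0^t\pi\big(|(\partial_s+\cA)f_s|\big)\,ds.$$
\end{lem}

\begin{proof}
The weights of a transition and of its reverse add up to $1$. So the sum of the jumps of $f$ equals the weighted sum of its jumps along the trajectory, minus the same sum along the reversed trajectory. We compensate the first sum with the rates $r$ and the second with the rates $r^*$. The compensators differ by $\int\cA f_s(X(s))\,ds$. Each of the two martingales has mean zero and variance at most $2\int\cE(f_s)\,ds$. Both claims follow.
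\end{proof}

We shall combine this with the following remark. If $f_0$ and $f_t$ are centered, then
\begin{equation}\label{crit}
\E\big(f_t(X(t))-f_0(X(0))\big)^2<\|f_0\|\,\|f_t\|\quad\Longrightarrow\quad\tau\ge t.
\end{equation}
Indeed, the correlation of the two variables then exceeds $1/2$.

\subsection{Proof of Theorem \ref{three}}
A transposition of three colors fixes one of them, which we may call $0$. So the cases $z=1$ and $z=2$ are contained in Theorem \ref{many}, and only the rotation group remains. Let $\eta_i\in\{0,+1,-1\}$ represent $x_i-x_{i-1}$ modulo $3$. These variables are independent under $\pi$, and $\eta_i$ is the \emph{sign} of the wall at $i$.

\medskip\noindent\textbf{a) The lower bound.}
The rates are now functions of $\eta$. Let $M=\xi^{3/2}$ and $\rho=\xi^{1/2}$. Fix a nonzero smooth $\varphi\ge0$ supported in $[-1/4,1/4]$. Put $\varphi_i=\varphi((i-n/2)/M)$ and $\psi(j)=\min\{1,(2-|j|/\rho)_+\}$. Define
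\begin{equation}\label{wind}
f=\sum_i\varphi_i\eta_i-\frac32\sum_{i<j:\ \eta_i=\eta_j}(\varphi_i+\varphi_j)\,\psi(j-i)\,\eta_i.
\end{equation}
This is a winding number in which two close walls of equal sign count as one wall of the opposite sign.

Let $n_i$ be the number of walls at positions $j\ne i$ with $|j-i|\le3\rho$. It is independent of $\eta_i$, and $\pi(n_i^2)\le C\rho\eps$. Only $O(M)$ positions matter. The transitions with $\Delta\geq 0$ act as follows.
\begin{itemize}
\item $\Delta=2$. Two walls of opposite signs appear at $i,i+1$, and $f$ changes by $O(1/M+n_i)$.
\item $\Delta=1$. A wall at $i$ splits into two walls of the opposite sign, and $f$ changes by $O(1/M+n_i)$. The new walls lie at $i-1,i$ or at $i,i+1$. The two resulting values of $f$ differ by $O(1/M+n_i/\rho)$.
\item $\Delta=0$. A wall at $i$ makes one step, or is exchanged with an adjacent wall of the opposite sign. Then $f$ changes by $O(1/M+n_i/\rho)$, and each wall within distance $\rho-2$ contributes only $O(1/M)$.
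\end{itemize}
The transitions with $\Delta<0$ are the reverses of the first two kinds. With (\ref{small}) we obtain
\begin{equation}\label{energy}
\cE(f)\le CM\big(\eps^2\cdot\rho\eps+\eps(M^{-2}+\eps/\rho)\big)\le CM\eps^{5/2}.
\end{equation}

We now compute $\cA f$. Call a wall \emph{isolated} if no other wall lies within distance $R+1$. By the list above, the splits, steps and exchanges of non-isolated walls contribute $O(M\eps^3)$ in $L^1(\pi)$.

For an isolated wall of sign $g$, let $u_g$ be its rate of stepping right minus its rate of stepping left. Its two steps contribute $u_g/2$ times the central difference of (\ref{wind}) in the position of this wall. At a further cost $O(M\eps^3)$ in $L^1$, we sum this expression over all walls. The differences falling on $\psi$ cancel within each pair, because $\psi$ is even and both walls have the same $u_g$. What remains is
\begin{equation}\label{steps}
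\sum_i\Big(\tfrac12u_{\eta_i}\eta_i(\varphi_{i+1}-\varphi_{i-1})+O\big(|\eta_i|n_i/M\big)\Big).
\end{equation}

Let $\kappa_g$ be the sum of $r-r^*$ over the two splits of an isolated wall of sign $-g$. We claim that $\kappa_g=O(\eps^{3/2})$. Apply $\pi(\cA\,\cdot)=0$ to the part of (\ref{wind}) formed by the pairs of sign $g$. The pairs created by these splits contribute $\kappa_g$ times a quantity of exact order $M\eps$, up to $O(\eps^2)$. The nucleations, and the effect of splits on pairs containing another wall, contribute $O(M\eps^2\cdot\rho\eps)$. The remaining terms are $O(M\eps^3)$, by the cancellation just described. Hence $|\kappa_g|M\eps\le CM\eps^{5/2}$, as claimed.

Thus, up to $O(M\eps^3)$ in $L^1$, $\cA f$ is the sum of the leading terms of (\ref{steps}) and of terms $h_i$ with
$$|h_i|\le C\eps^2(1/M+n_i)+C\eps^{3/2}|\eta_i|(\eps+n_i).$$
The leading terms are independent, and their sum has variance $O(\eps/M)=O(M\eps^4)$. Each $h_i$ depends only on the $\eta_j$ with $|j-i|\le4\rho$, and $\pi(h_i^2)\le C\eps^{9/2}$. So $\sum h_i$ also has variance $O(M\eps^4)$. Put $\sigma^2=M\eps$. Since $\pi(\cA f)=0$, we get
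$$\pi(|\cA f|)\le C(M^{1/2}\eps^2+M\eps^3)\le C\sigma/M.$$
Lemma \ref{fb} and (\ref{energy}) now give $\E|f(X(t))-f(X(0))|\le C\sigma\sqrt{t/M}$ for $t\le M$.

The first sum in (\ref{wind}), divided by $\sigma$, converges to a nondegenerate normal law. The second term equals $-\frac34\sum_{i\ne j}(\varphi_i+\varphi_j)\psi(j-i)\eta_i\eta_j^2$. Given the positions of the walls, their signs are independent and symmetric. So this term has second moment $O(\sigma^2\rho\eps)=o(\sigma^2)$. Let $F$ be $f/\sigma$ truncated at $\pm1$. Then $F$ is centered, $\|F\|\ge c$, and $\E(F(X(t))-F(X(0)))^2\le C\sqrt{t/M}$. By (\ref{crit}), $\tau\ge cM$.

\medskip\noindent\textbf{b) The upper bound.}
We use the cyclic speeds on $\Z$. Fix a large constant $L$ and an interval $W$ of length at most $L\ell$. Call $x$ \emph{regular} if $W$ contains at most $L\ell^{1/4}$ walls, at mutual distances at least $\ell^{0.6}$. A \emph{deletion} removes one of the following groups of consecutive walls, lying in $W$ at distance at least $2\ell$ from its ends:
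\begin{itemize}
\item[(D1)] two walls $+,-$, in this order;
\item[(D2)] three walls $+$, with no wall $-$ within distance $2\ell$ to their right;
\item[(D3)] three walls $-$, with no wall $+$ within distance $2\ell$ to their left.
\end{itemize}
The colors on the two sides of such a group agree. The deletion gives this \emph{background} color to the sites in between.

\begin{lem}\label{del}
There are a time $t_0=O(\ell)$ and an interval $\Lambda\supset W$ of length $O(\ell)$ with the following property. Let $x'$ be obtained from a regular $x$ by a deletion. For every input, the outputs of $\Lambda$ at time $t_0$ from $x$ and $x'$ coincide with probability at least $c\eps^{1/2}$ when the same clocks are used.
\end{lem}

\begin{proof}
Take $t_0$ to be a large multiple of $\ell$, and extend $W$ by $t_0$ on both sides to get $\Lambda$. We condition on the event that no nucleation clock rings in $\Lambda$ before $t_0$. It has probability at least $c$.

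Consider (D2), with walls at $z_1<z_2<z_3$. Let $\cR$ be the bounded space-time region
$$z_1+v_+s-\ell^{0.58}\le i\le z_3+v_+\min(s,\ell)+v_-(s-\ell)_++\ell^{0.58},\qquad s\ge0.$$
Let $E_1$ be the event that, in the process started from $x'$, the sites of $\cR$ and their left neighbors have the background color. We claim that $E_1$ has probability $1-o(1)$.

Without nucleations, the left end of a domain advances by single steps at rate at most $v_++\eps$. Its right end never retreats, and advances at rate at least $v_-$. This takes care of the left side of $\cR$, and of the right side after time $\ell$. Before time $\ell$, only the walls in $(z_3,z_3+2\ell]$ matter for the right side, and they all have sign $+$.

Run one such wall alone for time $\ell$. It moves as a Poisson process of rate $v_+$, apart from excursions which start at rate at most $\eps$. During an excursion it consists of two walls $-$, whose distance is a symmetric random walk, until they merge. Some excursion lasts longer than $\ell^{0.55}$ with probability $O(\ell^{-0.275})$. The same bound holds for the probability of more than $\ell^{0.01}$ excursions, or of a further split during these short excursions. Poisson tail bounds then show that the wall and its offspring stay within $\ell^{0.57}$ of the line of speed $v_+$, except with probability $O(\ell^{-0.275})$. By regularity these tubes are disjoint, and there are $O(\ell^{1/4})$ of them. A union bound proves the claim.

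Next run the three deleted walls alone in the background color. Let $E_2$ be the event that they disappear without coming within two sites of the sides of $\cR$. With probability at least $c$, the third wall splits before time $\ell$. Its offspring have equal speeds, so they avoid each other for time $t_0$ with probability at least $c\ell^{-1/2}$. Forbidding other splits costs a constant factor. Deviations of size $\ell^{0.57}$ from straight lines are less likely than any power of $\eps$. If all goes as described, the offspring annihilate the other two walls inside $\cR$. So $E_2$ has probability at least $c\eps^{1/2}$.

Stopping each process at the first violation shows that $E_1$ depends only on the clocks outside $\cR$, and $E_2$ only on those inside. The two events are therefore independent. On $E_1\cap E_2$, the process started from $x$ equals the three-wall process in $\cR$ and the process started from $x'$ elsewhere. The outputs then coincide.

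For (D3), exchange left with right and $v_+$ with $v_-$. The light cone bound shows that walls more than $2\ell$ to the left do not matter before time $\ell$. For (D1), take the region $z_1+v_+s-\ell^{0.58}\le i\le z_2+v_-s+\ell^{0.58}$. No split is needed in this case.
\end{proof}

\emph{Step 1: from coupling to variance.} Let $f$ be bounded and $u=P_{t_0}f$. For a starting point $x$, let $m_i$ be the conditional expectation of $f(X(t_0))$ given the clocks at the sites $\le i$. Put $\delta_i(x)=\E_x(m_i-m_{i-1})^2$ and $\delta_\Lambda=\sum_{i\in\Lambda}\delta_i$. Then
\begin{equation}\label{delta}
\sum_i\pi(\delta_i)\le\|f\|^2-\|u\|^2.
\end{equation}
If two laws have a common part of mass $p$, the squared difference of the two means of any function is at most $2/p$ times the sum of its two variances. Let $q$ be the last site of $\Lambda$. Given the clocks to the left of $\Lambda$, the variable $m_q$ is a function of the output, and this function is the same for $x$ and $x'$. In the setting of Lemma \ref{del} we therefore have
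\begin{equation}\label{point}
(u(x)-u(x'))^2\le C\eps^{-1/2}\big(\delta_\Lambda(x)+\delta_\Lambda(x')\big).
\end{equation}

\emph{Step 2: coarse graining.} Cut $\Z$ into cells of length $\lambda=\lceil\ell^{3/4}\rceil$. Let $y=(x_{j\lambda})_j$ and $\bar u=\pi(u|y)$. Then $y$ is again a Potts chain, with wall weight $\eps'\sim\lambda\eps$. Given $y$, the cells are independent. The Efron--Stein inequality and Lemma \ref{cell} give
\begin{equation}\label{coarse}
\Var u\le\Var\bar u+C\lambda^2\cE(u).
\end{equation}
Let $B$ be one of the blocks of Lemma \ref{fact} for the chain $y$, viewed as a union of cells. Its length is about $2L_0\ell$. Let $B_L$ and $B_R$ be unions of cells of length about $4\ell$, adjacent to $B$ on the left and on the right. Put $B^+=B_L\cup B\cup B_R$, and let $W$ be $B^+$ extended in the same way once more. We define deletions of walls of $y$ in $B^+$ as before, with $3\ell$ in place of $2\ell$.

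We claim that, if $y'$ is obtained from $y$ by a deletion, then
\begin{equation}\label{gamma}
(\bar u(y)-\bar u(y'))^2\le C\big(\Gamma_B(y)+\Gamma_B(y')\big),
\end{equation}
where
$$\Gamma_B(y)=\pi\big(\eps^{-1/2}\delta_\Lambda+\Var(u\,|\,y,x_{W^c})\ \big|\ y\big).$$
Given $y$, each cell of $W$ contains its least possible number of walls (zero or one) with probability $1-O(\lambda\eps)$. So all of them do with probability at least $c$. The walls are then uniform in their cells, and $x$ fails to be regular with probability $O(\ell^{1/4}(\ell^{0.6}/\lambda)^2)=o(1)$.

Condition $x$ on $y$, on these least numbers and on regularity. Let $x'$ be obtained from $x$ by the corresponding deletion. The laws of $x$ and $x'$ have bounded densities with respect to $\pi(\cdot|y)$ and $\pi(\cdot|y')$, and these densities depend only on the colors in $W$. By the Cauchy--Schwarz inequality, $(\E u(x)-\bar u(y))^2\le C\Gamma_B(y)$, and likewise for $y'$. Together with (\ref{point}), this proves (\ref{gamma}).

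\emph{Step 3: selection of paths.} We show that
\begin{equation}\label{block}
\pi(\Var_B\bar u)\le C\pi(\Gamma_B).
\end{equation}
To do so, we join $y$ to a random configuration whose law depends only on $y$ outside the interior of $B$. The path consists of deletions and their inverses.

First delete the leftmost consecutive pair $+,-$ in $B^+$, as long as there is one. The signs in $B^+$ then read $-\cdots-+\cdots+$. Next delete triples $+$ from $B_L\cup B$ and triples $-$ from $B\cup B_R$ by a fixed rule, as long as possible.

The law of the configuration after $j$ deletions, on the event that they all occur, has density at most $C^{j+1}/j!$ with respect to $\pi$. Indeed, $y$ is recovered by adding at least $j$ walls, each of weight $\eps'$, in $O(1/\eps')$ cells. By (\ref{gamma}), the total change of $\bar u$ so far has $L^2$ norm at most
$$C\sum_{j\ge0}\big(C^{j+1}/j!\big)^{1/2}\pi(\Gamma_B)^{1/2}\le C\pi(\Gamma_B)^{1/2}.$$

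Call the surviving walls $-$ in $B_L$ and the surviving walls $+$ in $B_R$ \emph{outer}. They are determined by the original walls in $B_L$ and $B_R$. Between them remain at most two \emph{inner} walls of each sign.

An inner wall can \emph{jump} into any wall-free interval $J\subset B$ of length at least $c\ell$ which no other wall separates from it. To do this, insert three walls of the same sign in three uniformly chosen cells of $J$. Then delete the old wall together with the two new walls nearest to it. Both operations are allowed, because the signs still read $-\cdots-+\cdots+$. We finish the path as follows.
\begin{itemize}
\item Choose a wall-free interval of length $|B|/20$ in the right half of $B$. Let the inner walls to its left jump into separate quarters of it, the nearest wall first. All inner walls now lie to the right of the midpoint of $B$.
\item If some inner wall has sign $-$, insert three walls $+$ at random in the left quarter of $B$. Remove the inner walls $-$ by (D1). Then remove three inner walls $+$ by (D2) if possible.
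\item Repeat the first item, and then let the inner walls jump into fixed intervals in the left half of $B$.
\end{itemize}
At the end there are at most two inner walls, all of sign $+$. Their number is fixed by the sum of the signs in $B^+$ modulo $3$. So the final law has the required property.

This last part has a bounded number of steps, and each step keeps the density with respect to $\pi$ bounded. For deletions we saw this above. An insertion chooses each triple of cells with probability $O(\eps'^3)$, and its result has boundedly many preimages, since $B$ contains boundedly many walls. Applying (\ref{gamma}) to each step proves (\ref{block}).

\emph{Step 4: conclusion.} As $B$ varies, the intervals $\Lambda$ have bounded overlap. Lemmas \ref{fact} and \ref{cell}, together with (\ref{delta}), (\ref{coarse}) and (\ref{block}), give
$$\Var(P_{t_0}f)\le C\eps^{-1/2}\big(\|f\|^2-\|P_{t_0}f\|^2\big)+C\eps^{-3/2}\cE(P_{t_0}f).$$
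Let $f$ be local and centered. Apply this inequality to $P_sf$ and integrate over $0\le s\le t$. Since $\|P_sf\|$ decreases,
$$t\,\|P_{t+t_0}f\|^2\le C(\eps^{-1/2}t_0+\eps^{-3/2})\|f\|^2.$$
Hence $\tau\le C\xi^{3/2}$.\qed

\subsection{Proof of Theorem \ref{many}}

\noindent\textbf{a) Ballistic speeds.} The main point is that any configuration can be erased in time $\ell$ with a probability that stays bounded below as $T\to0$.

\begin{lem}\label{clean}
Fix an integer $L$. Run the sampler on the sites $1,\dots,m$, where $m=(L+3)\ell$, with input constantly $0$. Start from any configuration equal to $0$ beyond $L\ell$. With probability at least $c(L)>0$, the configuration at time $\ell$ is identically $0$ and site $m$ has not changed.
\end{lem}

\begin{proof}
For a time $O(\ell)$ we may forbid transitions of total rate $O(\eps)$, at the cost of a constant factor in probability.

\emph{Step 1: reduction to boundedly many walls.} Forbid nucleations. Let $Y_t$ be the number of walls, and let $\delta>0$ be the smallest difference of speeds in (W2). The speeds of $N^2$ consecutive walls cannot increase strictly. By (W2), they therefore include two consecutive walls which approach each other at speed at least $\delta$. For any $h\geq1$ we thus find at least $Y_0/N^2-1-2m/(\delta h)$ disjoint approaching pairs at distance at most $\delta h/2$.

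Call a collision, a split or an exit through $m$ an \emph{event}. Until an event involves a given pair, its distance is positive and has drift at most $-\delta$. By optional stopping, an event involves it before time $h$ with probability at least $1/2$. Each event involves at most two pairs. Collisions and exits lower $Y$, and a split raises it by at most one. If $\eps h\le1/(32N^2)$, the expected number of splits is at most $2\eps hY_0$. Therefore
$$\E Y_h\le Y_0+4\eps hY_0-\frac14\Big(\frac{Y_0}{N^2}-1-\frac{2m}{\delta h}\Big)\le(1-2\gamma)Y_0+\frac{C\ell}h,\qquad\gamma=\frac1{16N^2}.$$
Apply this successively with $h_j=(1-\gamma)^{-j}$, and put $t_j=h_0+\dots+h_{j-1}\le h_j/\gamma$. Since $Y_0\le m$, induction gives $h_j\E Y_{t_j}\le C\ell$. Stop at the last $j$ with $h_j\le\gamma\ell/4$. Then $t_j\le\ell/4$, and with probability at least $1/2$ there are at most $Y^*$ walls, for a constant $Y^*$.

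\emph{Step 2: separation.} Now forbid splits as well. Cut the next $\ell/4$ units of time into $Y^*+1$ equal intervals. With probability $1-o(1)$ no wall has passed $(L+1)\ell$, so there are no exits, and one of the intervals contains no collision. By the law of large numbers, each distance between consecutive walls on this interval is within $o(\ell)$ of an affine function whose slope has modulus at least $\delta$. The distances stay positive, so at the midpoint they are all at least $c\ell$.

A \emph{profile} is a finite word of colors, beginning and ending with $0$ and with distinct consecutive letters, together with strictly increasing real positions for its walls. Nearby profiles have the same word and nearby positions. A configuration defines a profile when positions are divided by $\ell$. We have shown that, with probability at least $c$, the profile enters a fixed compact set before time $\ell/2$.

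\emph{Step 3: moves.} We use two deterministic moves on profiles.
\begin{itemize}
\item In a \emph{flight}, every wall travels at its speed. When $(a|b)$ meets $(b|d)$, they become $(a|d)$, or vanish if $a=d$. We allow only flights with no triple meeting and no meeting at the final time.
\item An \emph{insertion} creates a domain of color $d$ and length zero at a point with $a$ on its left and $b$ on its right, where possibly $a=b$. It requires $w(a,d)<w(d,b)$, and is followed by a short flight without meetings.
\end{itemize}
Suppose that a move of duration $s$ leads from $p$ to $q$, and let $V$ be a neighborhood of $q$. We claim that, from any configuration in some neighborhood of $p$, the sampler follows the move closely and lies in $V$ at time $s\ell$, with probability bounded below for small $T$.

For a flight, forbid splits and nucleations. The claim then follows from the law of large numbers, because the meeting point of two lines with different slopes depends continuously on the lines. For an insertion, we require one split in a time window of length $\zeta\ell$, or one nucleation in a space-time square of side $\zeta\ell$, where $\zeta$ is small in terms of $V$. This has probability at least $c\zeta^2$. The distance between the two new walls is a biased random walk, which never reaches $0$ with probability $1-w(a,d)/w(d,b)>0$. The rest is a flight.

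\emph{Step 4: every profile can be erased by moves of arbitrarily short total duration.} Suppose that $w(a,d)<w(d,a)$. Then we can \emph{paint} a domain of color $a$ with $d$ in arbitrarily short time, leaving two slivers of color $a$ whose widths are as close as we like to prescribed positive values. It suffices to insert $d$ at closely spaced points. The new domains grow, and the intervals between them vanish in meetings of two walls.

Let the word begin with $0\,a\,b$. We remove the letter $a$, in a time so short that no other domain disappears.
\begin{itemize}
\item If $a\ge2$, paint with $0$ to obtain $0\,a\,0\,a\,b$. By (W3) both slivers collapse, in a time proportional to their widths.
\item If $a=1$ and $b\ne0$, paint with $2$ to obtain $0\,1\,2\,1\,b$, with the left sliver much thinner than the right one. The left sliver collapses, since $w(0,1)>w(1,2)$. Remove the letter $2$ by the first case, fast enough that the right sliver survives. This sliver then collapses, since $w(0,1)>w(1,b)$.
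\item If $a=1$ and $b=0$, insert $2$ at the wall $(1|0)$. This is allowed because $w(1,2)<w(2,0)$. Remove $1$ by the second case, and then $2$ by the first.
\end{itemize}
Repeating this erases the word, in total time less than $1/2$.

By Step 3, every profile in our compact set has a neighborhood from which the sampler reaches the zero configuration within time $\ell/2$, with probability bounded below and with no wall passing $(L+2)\ell$. Finitely many such neighborhoods cover the set. Forbidding nucleations until time $\ell$ completes the proof.
\end{proof}

\begin{lem}\label{couple}
Let $\Lambda_j=((j-2)k,(j+2)k]$, and let $x,x'$ agree outside $B_j$. For every input, the two outputs of $\Lambda_j$ at time $2\ell$ can be coupled so as to coincide with probability at least $c$.
\end{lem}

\begin{proof}
Write $B_j=[p,q]$. Until time $\ell$ we use the same clocks for the two processes $X$ and $X'$. Apply Lemma \ref{clean}, with these clocks, to the configuration equal to $x$ on $[p-3\ell,q+4\ell]$ and to $0$ elsewhere. By the light cone bound, $X(\ell)$ vanishes on $[p-2\ell,q+4\ell]$ with probability at least $c-o(1)$. With probability $1-o(1)$, $X$ and $X'$ agree outside $[p,q+\ell]$ up to time $\ell$.

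From time $\ell$ to $2\ell$ we use independent clocks on $I=[p,q+4\ell]$ and common clocks elsewhere. With probability at least $c$, site $p-1$ keeps the color $0$. For this it suffices that no nucleation clock rings in $[p-2\ell,p-1]$ and that the light cone bound holds. Given this, $X$ stays equal to $0$ on $I$ with probability at least $c$. Independently, by Lemma \ref{clean}, $X'$ is erased on $I$ without any change at its last site, with probability at least $c$. The outputs then coincide.
\end{proof}

We use the following result of Cohen et al.\ (see \cite{Co}). If any two rows of a Markov kernel are at variation distance at most $1-c$, then the kernel contracts the relative entropy between any two laws by the factor $1-c$. The result extends from finite to general output spaces by taking the supremum over finite partitions.

Restrict $j$ to one residue class modulo $4$, so that the $\Lambda_j$ tile $\Z$. Let $U_j=x_{B_j}$, let $Z$ denote the remaining initial colors, and let $O_j$ be the output of $\Lambda_j$ at time $2\ell$. Given $Z$ and $O_{<j}$, the output $O_j$ is obtained from $U_j$ through a kernel to which Lemma \ref{couple} applies. Hence
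$$D(O_j|Z,O_{<j})\le(1-c)D(U_j|Z,O_{<j})\le(1-c)D(U_j|Z,U_{<j}).$$
The second inequality follows from (\ref{mono}). Indeed, the $U_j$ are independent given $Z$ under $\pi$, and $O_{<j}$ is a function of $Z$, $U_{<j}$ and the clocks. The latter fact also gives $D(Z,O_{\le j_0})\le D(Z,U_{\le j_0})$ for every $j_0$. The outputs determine $X(2\ell)$, so the chain rule and (\ref{mono}) yield
$$H(\nu P_{2\ell}|\pi)\le H(\nu|\pi)-c\sum_{j>j_0}D(U_j|Z,U_{<j})\le H(\nu|\pi)-c\sum_{j>j_0}\beta_j.$$
Let $j_0\to-\infty$, average over the four residue classes and apply Lemma \ref{fact}. We obtain
$$H(\nu P_{2\ell}|\pi)\le(1-c)H(\nu|\pi).$$
Iteration gives the entropy bound in (i). Expanding it around $\nu=\pi$ bounds the norm of the adjoint of $P_t$ on centered functions, so $\tau\le C\xi$. The bound on the variation distance follows from Pinsker's inequality and $\pi(x)\ge(\eps/N)^n$.

\medskip\noindent\textbf{b) Arbitrary speeds.} Lemmas \ref{fact} and \ref{cell} give $\Var f\le C\ell^2\cE(f)$. This proves (ii).

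\medskip\noindent\textbf{c) The lower bounds.} Let $g_i=\one_{\{x_i=0\}}-1/N$, with $i$ away from the ends. By (\ref{small}), site $i$ changes before time $t$ with probability at most $C\eps t$ in equilibrium. Applying (\ref{crit}) to $g_i$ gives $\tau\ge c\xi$.

Now assume invariance under the permutations which fix $0$. All isolated walls $(0|b)$ then have the same drift $u$, and all isolated walls $(b|0)$ have the same drift $u'$. By (\ref{small}), the transitions other than steps of isolated walls contribute $O(\eps^2)$ to $\cA g_i$ in $L^1$. An isolated wall next to site $i$ contributes half its drift times $g_{i-1}-g_{i+1}$. The identity $\pi(\cA g_i)=0$ therefore forces $u-u'=O(\eps)$. Hence
$$\cA g_i=\tfrac u2(g_{i-1}-g_{i+1})+O(\eps^2)\qquad\text{in }L^1(\pi).$$
With $\varphi$ as before and $s\le n/4$, put
$$f_s=\sum_i\varphi\Big(\frac{i-n/2-us}\ell\Big)g_i.$$
This function is centered and $|f_s|\le C\ell$. Also $\|f_s\|\ge c\ell$, because the correlations of the $g_i$ are bounded below at distances up to $\ell$. Summation by parts gives $\pi(|(\partial_s+\cA)f_s|)\le C\eps$, and (\ref{small}) gives $\cE(f_s)\le C$. By Lemma \ref{fb},
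$$\E\big(f_t(X(t))-f_0(X(0))\big)^2\le C\ell\,(\sqrt t+\eps t).$$
For $t=c\xi^2$ with $c$ small, this is less than $\|f_0\|\,\|f_t\|$. Now (\ref{crit}) proves (iii).\qed

\end{document}
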